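# Risk-Constrained Nonconvex Resource Allocation with Private Fading Gains has Zero Duality Gap within a Sharp Risk-Aversion Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove strong duality for a class of nonconvex resource allocation problems in which law-invariant risk measures act directly on instantaneous services. Each risk-averse user has a private fading gain, which affects neither the other services nor the admissible actions, and whose logarithm has a bounded conditional density. The user's service is a smooth increasing convex function of its log-signal, as the Shannon rate is. Its risk measure is spectral, or a penalized supremum of spectral ones. Action sets are arbitrary Borel sets. We assign each user an index comparing the steepness of its spectra with the dispersion of its gain. Under Slater's condition, the duality gap is zero if each index is at most one and, for any two admissible actions, the indices of the users treated differently sum to at most one. For schedulers serving one user at a time, this condition does not tighten as users are added. The constant one is optimal when gains may be dependent. For one risk-averse user with a spectral risk measure, linear service and log-concave log-gain, the condition is necessary and sufficient for all instances to have zero gap.

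**Notation:** Bold letters denote vectors, and inequalities between vectors are component-wise. We write $Q_Z$ or $F^{-1}$ for the quantile function of a random variable $Z$ with distribution function $F$, and we identify laws with distribution functions. Also, $x_+=\max\{x,0\}$, and $\boldsymbol h_{-i}$ is $\boldsymbol h$ without its entry $h_i$.

## 1 Introduction and Problem Setting

Let $\boldsymbol H=(\boldsymbol H_0,H_1,\dots,H_m)$, $m\ge1$, be a random state with law $\mathrm P$ on $\mathcal H=\mathbb R^{N_0}\times(0,\infty)^m$. The scalar $H_i$ is the direct channel gain of the $i$-th risk-averse user. The vector $\boldsymbol H_0$ collects everything else, such as cross gains and shadowing. We study the problem

$$
\begin{array}{ll}
\underset{\boldsymbol x,\ \boldsymbol p(\cdot)}{\text{maximize}} & g^o(\boldsymbol x)\\
\text{subject to} & \boldsymbol x\le \boldsymbol U(\boldsymbol p),\quad \boldsymbol g(\boldsymbol x)\ge\boldsymbol 0,\quad(\boldsymbol x,\boldsymbol p)\in\mathcal X\times\Pi,
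\end{array}
\tag{RCP}
$$

where $\boldsymbol x\in\mathbb R^N$, $N\ge m$, and $\boldsymbol p:\mathcal H\to\mathbb R^{N_p}$ is a policy. Given services $f_i$ and risk measures $\rho_i$, we set

$$
U_i(\boldsymbol p)=
\begin{cases}
-\rho_i\big(-f_i(\boldsymbol p(\boldsymbol H),\boldsymbol H)\big), & i\le m,\\[2pt]
-\rho_i\big(-\mathbb E\{f_i(\boldsymbol p(\boldsymbol H),\boldsymbol H_0)\,|\,\boldsymbol H_0\}\big), & i>m.
\end{cases}
$$

The first $m$ constraints are our subject. In the others one usually takes $\rho_i=\mathbb E$, which gives ergodic constraints such as average power budgets. With this choice, (RCP) has the form introduced by Kalogerias [2022].

If all risk measures are expectations, Lyapunov's convexity theorem yields strong duality for arbitrary integrable services [Luo and Zhang, 2008, Ribeiro, 2012]. Theorem 1 of Kalogerias [2022] asserts the same for all convex, positively homogeneous risk measures with bounded envelopes, under a closedness condition. That assertion is false in general; Section 5 contains an instance meeting all of its hypotheses. The revised version of that work [Kalogerias and Pougkakiotis, 2026] gives a mean-CVaR counterexample. It recovers strong duality for a different model, in which every service is first averaged over a conditionally nonatomic part of the state, like our last $N-m$ services. The risk measure then no longer sees the fluctuations that were averaged out. Without such averaging, strong duality is available for convex instances [Yaylali and Kalogerias, 2023].

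The obstruction is that splicing two policies mixes the *laws* of their services. Spectral risk measures are concave under such mixtures [Acciaio and Svindland, 2013], so splicing adds risk.

We show that fading can pay for this loss. After splicing, one can reassign actions so that a user is served more when its own gain is high. This helps that user and leaves the law of every other service unchanged. Our key inequality shows that reassigning an explicit *fraction* $\theta_i$ of the probability mass recovers the entire loss of user $i$. The gap is therefore zero whenever the fractions claimed by the users fit together.

The result is a strong duality theorem for the unaveraged model, with risk-averse law-invariant constraints and arbitrary nonconvex action sets (Theorem 1). It needs no closedness condition and no positive homogeneity. It does need private gains and limited risk aversion, and Theorems 2 and 3 specify the sense in which the limit is exact. We are not aware of an earlier theorem of this kind.

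Several ingredients have precedents. Our regularity condition is akin to that of Myerson [1981], and to the monotonicity assumptions in quantile formulations of portfolio choice [Jin and Zhou, 2008, He and Zhou, 2011]. Obtaining monotonicity in all coordinates by optimizing an auxiliary functional is a device of Gutmann et al. [1991] and Gershkov et al. [2013]. Removing randomization goes back to Dvoretzky et al. [1951]. The new steps are the fractional inequality (Proposition 1) and the superposition of the users' reassignments (Section 4.3).

## 2 Lagrangian Duality

For multipliers $\boldsymbol\lambda=(\boldsymbol\lambda_g,\boldsymbol\lambda_\rho)\ge\boldsymbol 0$, the Lagrangian and the dual function of (RCP) are

$$
\mathsf L(\boldsymbol x,\boldsymbol p,\boldsymbol\lambda)=g^o(\boldsymbol x)+\langle\boldsymbol\lambda_g,\boldsymbol g(\boldsymbol x)\rangle+\langle\boldsymbol\lambda_\rho,\boldsymbol U(\boldsymbol p)-\boldsymbol x\rangle,
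\qquad
\mathsf D(\boldsymbol\lambda)=\sup_{\mathcal X\times\Pi}\mathsf L(\cdot,\cdot,\boldsymbol\lambda).
$$

Let $\mathsf P^*$ be the value of (RCP) and let $\mathsf D^*=\inf_{\boldsymbol\lambda\ge\boldsymbol 0}\mathsf D(\boldsymbol\lambda)$, so that $\mathsf P^*\le\mathsf D^*$. *Slater's condition* holds if some pair in $\mathcal X\times\Pi$ satisfies all inequality constraints strictly.

The duality gap is governed by the *achievable region*

$$
\mathcal R=\{\boldsymbol x\in\mathbb R^N\mid\boldsymbol x\le\boldsymbol U(\boldsymbol p)\text{ for some }\boldsymbol p\in\Pi\}.
$$

We will obtain strong duality from convexity of $\operatorname{cl}\mathcal R$. The next standard observation goes in the opposite direction.

**Lemma 1 (Nonconvexity Creates a Gap).** *If $\operatorname{cl}\mathcal R$ is not convex, there is a concave $g^o$ such that (RCP), with $\mathcal X=\mathbb R^N$ and no constraint $\boldsymbol g$, satisfies Slater's condition and has $\mathsf P^*<\mathsf D^*$.*

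*Proof.* Choose $\boldsymbol z\in\operatorname{conv}\mathcal R\setminus\operatorname{cl}\mathcal R$ and put $g^o(\boldsymbol x)=\min_i(x_i-z_i)$. Since $\mathcal R$ is downward closed, $\mathsf P^*<0$. Write $\boldsymbol z\le\sum_k\alpha_k\boldsymbol U(\boldsymbol p^k)$ with convex weights $\alpha_k$. Then $\mathsf D(\boldsymbol\lambda)\ge\sum_k\alpha_k\mathsf L(\boldsymbol z,\boldsymbol p^k,\boldsymbol\lambda)\ge0$ for all $\boldsymbol\lambda\ge\boldsymbol 0$. Slater's condition holds because $\boldsymbol x$ is unrestricted. ∎

## 3 Main Results

**Assumption 1 (Structural Setting).**

1. *The functions $g^o$ and $\boldsymbol g$ are real-valued and concave, and $\mathcal X$ is convex.*
2. *For some Borel set $\mathcal U\subseteq\mathbb R^{N_0}\times\mathbb R^{N_p}$, the set $\Pi$ consists of all Borel policies with $(\boldsymbol H_0,\boldsymbol p(\boldsymbol H))\in\mathcal U$ almost surely.*
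3. *For $i\le m$, $f_i(\boldsymbol p,\boldsymbol h)=\psi_i(a_i(\boldsymbol p,\boldsymbol h_0)\,h_i)$, where $a_i$ is any Borel function into $[0,1]$. The link $\psi_i$ is continuous on $[0,\infty)$, with $\psi_i(0)=0$ and $\mathbb E\{\psi_i(H_i)\}<\infty$. The function $\Psi_i(y)=\psi_i(e^y)$ is $C^2$, with $\Psi_i'>0$ and $\Psi_i''\ge0$.*
4. *For $i>m$, $f_i$ is Borel and integrable under every policy in $\Pi$, and $\rho_i$ is a real-valued continuous convex functional on $\mathcal L_1$.*

The basic example is the interference channel with unit noise and peak power $S$:

$$
f_i=\log\Big(1+\frac{h_ip_i}{1+\sum_{j\ne i}h_{ij}p_j}\Big),\qquad
\psi_i(x)=\log(1+Sx),\qquad
a_i=\frac{p_i/S}{1+\sum_{j\ne i}h_{ij}p_j}.
$$

The cross gains $h_{ij}$ belong to $\boldsymbol h_0$. The powers may be confined to any Borel subset of $[0,S]^m$, including a discrete one.

We next quantify the dispersion of the gains. A *reference law* is a distribution function $G$ on $\mathbb R$ with a log-concave density. Let $J=\{b\mid 0<G(b)<1\}$, and set $G^{-1}(0)=\inf J$ and $G^{-1}(1)=\sup J$. Define

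$$
\mathbb D(G)=\{\text{distribution functions }F\text{ on }\mathbb R\mid G^{-1}\circ F\text{ is finite and 1-Lipschitz}\}.
$$

These are the laws that are at least as dispersed as $G$. They include all translates of $G$. If $G$ is uniform on an interval of length $1/M$, they are exactly the laws with a density bounded by $M$.

A *spectrum* is a bounded nonincreasing function $\varphi:(0,1)\to[0,\infty)$.

**Assumption 2 (Dispersion and Risk Aversion).** *For each $i\le m$ there are a reference law $G_i$, with interval $J_i$, and an index $\theta_i\in[0,1]$ such that the following hold.*

1. *Almost surely, the conditional law of $\log H_i$ given $\boldsymbol H_{-i}$ belongs to $\mathbb D(G_i)$.*
2. *For a nonempty, uniformly bounded family $\Phi_i$ of spectra and a penalty $\pi_i:\Phi_i\to[0,\infty)$,*
$$
-\rho_i(-Z)=\inf_{\varphi\in\Phi_i}\Big\{\int_0^1\varphi(u)Q_Z(u)\,du+\pi_i(\varphi)\Big\}.
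$$
3. *For every $\varphi\in\Phi_i$ and every $r\in I_i$,*
$$
b\mapsto\varphi(G_i(b))\,\Psi_i'(r+b)^{\theta_i}\quad\text{is nondecreasing on }J_i.\tag{1}
$$
*Here $I_i=(-\infty,0]$ if $\mathrm P(\log H_i\le b)\ge G_i(b)$ for all $b$, and $I_i=\mathbb R$ otherwise.*

Condition 2 is a representation of the type of Kusuoka [2001]. A single normalized spectrum without penalty gives a spectral risk measure [Acerbi, 2002]. Condition 3 limits how fast the spectrum falls, relative to how fast marginal service grows with the gain. The expectation has index zero.

**Theorem 1 (Strong Duality within the Budget).** *Let Assumptions 1 and 2 hold, and suppose that*

$$
\boxed{\ \sum_{i\le m\,:\ a_i(\boldsymbol p,\boldsymbol h_0)\ne a_i(\boldsymbol p',\boldsymbol h_0)}\theta_i\le1\quad\text{whenever }(\boldsymbol h_0,\boldsymbol p),(\boldsymbol h_0,\boldsymbol p')\in\mathcal U.\ }\tag{2}
$$

*Then $\operatorname{cl}\mathcal R$ is convex. If Slater's condition also holds, then $\mathsf P^*=\mathsf D^*$, and the dual infimum is attained when $\mathsf P^*$ is finite.*

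The budget (2) holds in particular if $\sum_i\theta_i\le1$. Under Rayleigh fading, the indices are explicit.

**Corollary 1 (Rayleigh Fading).** *Let Assumption 1, Assumption 2.2 and Slater's condition hold. Suppose that:*

- *given $\boldsymbol H_0$, the gains are independent and exponential, with means at most one;*
- *for some $k\ge0$, $e^{ku}\varphi(u)$ is nondecreasing for all spectra involved;*
- *every admissible action has $a_i>0$ for at most $d$ users.*

*Then $\mathsf P^*=\mathsf D^*$ in each of the following cases:*

$$
\psi_i(x)=x\ \text{ and }\ k\le\frac{e}{\min\{m,2d\}};\qquad\quad
\psi_i(x)=\log(1+Sx)\ \text{ and }\ k\le\frac{e^2}{(e+4S)\min\{m,2d\}}.
$$

*Proof.* Take $G(b)=1-\exp(-e^b)$, so that $I_i=(-\infty,0]$, and write $h=e^b$. Condition (1) holds if $khe^{-h}\le\theta\,\Psi''(r+b)/\Psi'(r+b)$ for $r\le0$. For the linear link this ratio is one, and $\theta=k/e$ works. For the logarithmic link the ratio is at least $1/(1+Sh)$, and $\theta=k(1/e+4S/e^2)$ works. The sum in (2) has at most $\min\{m,2d\}$ terms. ∎

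For example, with linear services and one user scheduled at a time, any number of users may use the spectrum proportional to $\exp(-eu/2)$. It weighs the worst outcomes about $3.9$ times as much as the best.

The constant in (2) cannot be increased, however the budget is divided among the users.

**Theorem 2 (Sharpness of the Budget).** *Let $\theta_1,\dots,\theta_m\in[0,1]$ satisfy $\sum_i\theta_i>1$, and fix any subset of the users. There is a strictly feasible instance that satisfies Assumptions 1 and 2 with these indices and has $\mathsf P^*<\mathsf D^*$. It has jointly lognormal gains, linear links, and coherent spectral risk measures. It has two actions, which serve the chosen subset and its complement, respectively. If $\sum_i\theta_i>\sqrt m$, the gains can be taken independent.*

For independent gains and $m\ge2$, we do not determine the best constant between $1$ and $\sqrt m$. For one user with linear service, the answer is exact for each individual spectrum and each log-concave log-gain.

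**Theorem 3 (Characterization for One Risk-Averse User).** *Let $m=1$ and $\psi_1(x)=x$. Fix a spectrum $\varphi$, and let $-\rho_1(-Z)=\int_0^1\varphi\,Q_Z$. Fix an integrable law for $H_1$ under which $\log H_1$ has a log-concave density. The following are equivalent.*

1. *Every strictly feasible instance with these data that satisfies Assumption 1, with $H_1$ independent of $\boldsymbol H_0$, has $\mathsf P^*=\mathsf D^*$.*
2. *The function $u\mapsto\varphi(u)Q_{H_1}(u)$ is nondecreasing on $(0,1)$.*

The spectra of CVaR and of mean-CVaR combinations, other than the mean itself, have a downward jump. Their exclusion from the first $m$ constraints in Theorem 1 is therefore unavoidable.

## 4 Proof of Theorem 1

The main task is the following. Given $\boldsymbol p^0,\boldsymbol p^1\in\Pi$ and weights $\alpha_0,\alpha_1\ge0$ summing to one, we must find policies $\boldsymbol p_n\in\Pi$ with

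$$
\lim_{n\to\infty}\boldsymbol U(\boldsymbol p_n)\ge\alpha_0\boldsymbol U(\boldsymbol p^0)+\alpha_1\boldsymbol U(\boldsymbol p^1).\tag{3}
$$

We first build a randomized policy with this performance and then remove the randomization.

### 4.1 Preliminaries on Dispersion and Sorting

The first lemma is a form of the classical link between log-concavity and the dispersive order [Shaked and Shanthikumar, 2007, Section 3.B].

**Lemma 2.** *The members of $\mathbb D(G)$ are continuous, and $\mathbb D(G)$ is closed under translations and arbitrary measurable mixtures.*

*Proof.* Continuity follows from $F=G\circ(G^{-1}\circ F)$. Closure under translations is clear, and mixing preserves finiteness of $G^{-1}\circ F$. Given finiteness, the Lipschitz property is equivalent to

$$
F(s+r)\le T_r(F(s))\quad(s\in\mathbb R,\ r\ge0),\qquad\text{where }T_r(u)=G(G^{-1}(u)+r).
$$

The function $T_r$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Its derivative is almost everywhere $G'(b+r)/G'(b)$ at $b=G^{-1}(u)$, which is nonincreasing by log-concavity. So $T_r$ is concave, and the inequality passes to mixtures by Jensen's inequality. ∎

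A *randomized policy* is a probability measure $\gamma$ on pairs $(\boldsymbol h,\boldsymbol p)$ under which $\boldsymbol h$ has law $\mathrm P$, $(\boldsymbol h_0,\boldsymbol p)\in\mathcal U$ almost surely, and all services are integrable. We define $\boldsymbol U(\gamma)$ by the formulas of Section 1. We call $\gamma$ *$i$-sorted* if $a_i(\boldsymbol p,\boldsymbol h_0)$ is $\gamma$-almost surely equal to a Borel function of $\boldsymbol h$, with values in $[0,1]$, that is nondecreasing in $h_i$.

We now define a sorting operator $\mathsf S_i$. Let $(\boldsymbol H,\boldsymbol p)\sim\gamma$ and $\boldsymbol C=\boldsymbol H_{-i}$. Let $F(\cdot|\boldsymbol C)$ be the conditional distribution function of $a_i=a_i(\boldsymbol p,\boldsymbol H_0)$. With an independent uniform variable $\xi$, put

$$
\upsilon=(1-\xi)F(a_i-|\boldsymbol C)+\xi F(a_i|\boldsymbol C).
$$

Given $\boldsymbol C$, this distributional transform is uniform, and $a_i$ is its own conditional $\upsilon$-quantile [Rüschendorf, 2009]. Replace $H_i$ by the conditional $\upsilon$-quantile of $H_i$ given $\boldsymbol C$, and let $\mathsf S_i\gamma$ be the resulting law. Then

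$$
\mathsf S_i\text{ preserves the law of }\boldsymbol h\text{ and the law of }(\boldsymbol h_{-i},\boldsymbol p).\tag{4}
$$

In particular, it preserves the law of $(a_j,h_j)$ for $j\ne i$. The conditional law of $H_i$ is atomless, so $\upsilon$ is a nondecreasing function of the new gain. Hence $\mathsf S_i\gamma$ is $i$-sorted. By normalizing, we also apply $\mathsf S_i$ to restrictions $\mathbb 1_D\gamma$ with $D\subseteq\mathcal H$ Borel, and (4) remains valid.

### 4.2 Core of the Proof: Partial Sorting Pays for Mixing

In this subsection we fix one user and drop its index. Write $B=\log H_i$ and $\boldsymbol C=\boldsymbol H_{-i}$, and fix $\varphi\in\Phi_i$. For a law $F$ on $[-\infty,\infty)$, put

$$
V(F)=\int_0^1\varphi(u)\Psi(F^{-1}(u))\,du,\qquad\Psi(-\infty)=0.
$$

**Proposition 1.** *Let $A^0,A^1$ be $[-\infty,0]$-valued random variables, each jointly distributed with $(\boldsymbol C,B)$. Let $A^*=a^*(\boldsymbol C,B)$, where $a^*$ is Borel, takes values in $[-\infty,0]$, and is nondecreasing in its last argument. Suppose that the law of $(\boldsymbol C,A^*)$ is the $(\alpha_0,\alpha_1)$-mixture of the laws of $(\boldsymbol C,A^k)$. Let $F^k$ and $F^*$ be the laws of $Y^k=A^k+B$ and $Y^*=A^*+B$. Then, for every $\tau\in[\theta,1]$,*

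$$
V\Big(\tau F^*+(1-\tau)\sum_k\alpha_kF^k\Big)\ge\sum_k\alpha_kV(F^k).
$$

*Proof.* **Step 0: Reductions.** All the laws involved are stochastically dominated by that of $B$, and $\mathbb E\{\Psi(B)\}<\infty$. Replacing $A^0,A^1,a^*$ by their maxima with $-M$ preserves the hypotheses. By dominated convergence, we may thus assume that they take values in $[-M,0]$.

Likewise, replacing $\varphi(u)$ by $\varphi(\min\{\max\{u,\varepsilon\},1-\varepsilon\})$ preserves (1). So we may assume that $\chi=\varphi\circ G$ is defined on $\mathbb R$ and is constant on $(-\infty,b_-]$ and on $[b_+,\infty)$, for some $b_\pm\in J$. For $b<b'$ in $J$, (1) gives

$$
0\le\chi(b)-\chi(b')\le\chi(b)\big[1-(\Psi'(b)/\Psi'(b'))^\theta\big].
$$

Hence $\chi$ is Lipschitz.

**Step 1: The gain from sorting.** For $s\in\mathbb R$, let

$$
t_s(\boldsymbol c)=\sup\{b\mid a^*(\boldsymbol c,b)+b\le s\}\in[s,s+M].
$$

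Since $a^*(\boldsymbol c,\cdot)$ is nondecreasing, $s\mapsto t_s(\boldsymbol c)$ is nondecreasing and 1-Lipschitz. Also $\{Y^*\le s\}=\{B\le t_s(\boldsymbol C)\}$ almost surely. So the conditional law of $Y^*$ given $\boldsymbol C$ is in $\mathbb D(G)$, and by Lemma 2 the function

$$
\beta=G^{-1}\circ F^*
$$

is finite, nondecreasing and 1-Lipschitz. By the same lemma, the law $F_s$ of $X_s=B-t_s(\boldsymbol C)$ is in $\mathbb D(G)$. Note that $F_s(0)=F^*(s)$.

In the decomposition $Y^*-s=(A^*-s+t_s(\boldsymbol C))+X_s$, the first term is nonnegative when $X_s>0$ and nonpositive when $X_s<0$. Since $X_s\neq0$ almost surely,

$$
(Y^*-s)_+=(A^*-s+t_s(\boldsymbol C))_++(X_s)_+\quad\text{almost surely}.
$$

Take expectations and use the hypothesis on the law of $(\boldsymbol C,A^*)$. This gives

$$
\mathbb E\{(Y^*-s)_+\}-\sum_k\alpha_k\mathbb E\{(Y^k-s)_+\}=\sum_k\alpha_k\mathbb E\{\ell(X_s,Y^k-s)\},\tag{5}
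$$

where $\ell(x,y)=(y-x)_++x_+-y_+$. This is the distance from $x$ to the segment with endpoints $0$ and $y$.

Let $\widetilde X_s=G^{-1}(F_s(X_s))-\beta(s)$. As $G^{-1}\circ F_s$ is nondecreasing and 1-Lipschitz, $\widetilde X_s$ lies between $0$ and $X_s$. Thus $\ell(X_s,y)\ge\ell(\widetilde X_s,y)$ for all $y$. As $F_s$ is continuous, $\widetilde X_s$ has quantile function $G^{-1}-\beta(s)$.

For fixed marginals, $\mathbb E\{(Y-X)_+\}=\int\Pr(X\le v<Y)\,dv$ is smallest under the comonotone coupling. Writing $Q^k=(F^k)^{-1}$, we conclude that

$$
\mathbb E\{\ell(X_s,Y^k-s)\}\ge\int_0^1\ell\big(G^{-1}(u)-\beta(s),\,Q^k(u)-s\big)\,du.\tag{6}
$$

**Step 2: Linearization at $F^*$.** We first record that

$$
Q^k(u)-G^{-1}(u)\in I\ \text{ for }u\in(0,1),\qquad s-\beta(s)\in I\ \text{ whenever }\beta(s)<\sup J.\tag{7}
$$

This is trivial if $I=\mathbb R$. Otherwise it follows from $F^k\ge G$ and $F^*\ge G$.

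Define $\omega(s)=\chi(\beta(s))\Psi'(s)$. It is continuous and tends to zero at $-\infty$. We claim that it is nondecreasing. Let $s<s'$, $b=\beta(s)$ and $b'=\beta(s')$. The case $b=b'$ is clear. If $b<b'$, then $r=s-b\in I$ and $r+b'\le s'$. Since $\theta\le1$, (1) and continuity show that $\chi(\cdot)\Psi'(r+\cdot)$ is nondecreasing on the closure of $J$. Hence

$$
\omega(s)=\chi(b)\Psi'(r+b)\le\chi(b')\Psi'(r+b')\le\omega(s').
$$

Put $W(y)=\int_{-\infty}^y\omega(s)\,ds=\int(y-s)_+\,d\omega(s)$, so that $0\le W\le\|\varphi\|_\infty\Psi$. Integrating (5) and (6) against $d\omega$ yields

$$
\Delta\triangleq\mathbb E\{W(Y^*)\}-\sum_k\alpha_k\mathbb E\{W(Y^k)\}\ge\sum_k\alpha_k\int_0^1R(Q^k(u),G^{-1}(u))\,du\ge0,\tag{8}
$$

where

$$
R(y,b)=\int\ell(b-\beta(s),y-s)\,d\omega(s).
$$

For $b\in J$, let $z(b)=\min\{s\mid\beta(s)=b\}=(F^*)^{-1}(G(b))$, and define

$$
K(y,b)=\int_{z(b)}^y\big[\chi(b)-\chi(\beta(s))\big]\Psi'(s)\,ds=\chi(b)\big[\Psi(y)-\Psi(z(b))\big]-W(y)+W(z(b)).
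$$

The integrand is nonpositive for $s\le z(b)$ and nonnegative for $s\ge z(b)$. So $K\ge0$, and $z(b)$ maximizes the integral among all possible lower limits. For every law $F$ on $\mathbb R$ that integrates $\Psi$,

$$
V(F)-V(F^*)-\int W\,d(F-F^*)=\int_0^1K(F^{-1}(u),G^{-1}(u))\,du\ge0.\tag{9}
$$

**Step 3: A pointwise comparison.** We claim that

$$
K(y,b)\le\theta R(y,b)\qquad\text{whenever }b\in J\text{ and }r\triangleq y-b\in I.\tag{10}
$$

Fix such $y$ and $b$, and consider $\Lambda(t)=K(r+t,t)$ on $J$. By the maximizing property of $z(t)$,

$$
\Lambda(t)=\max_{v\in\mathbb R}\big\{\chi(t)[\Psi(r+t)-\Psi(v)]-W(r+t)+W(v)\big\}.
$$

The maximizer $z(t)$ is locally bounded, so $\Lambda$ is locally Lipschitz. Wherever $\Lambda$ and $\chi$ are differentiable, we may differentiate with $v=z(t)$ held fixed. Thus, for almost every $t\in J$,

$$
\Lambda'(t)=\chi'(t)\big[\Psi(r+t)-\Psi(z(t))\big]+e(t),\qquad e(t)=\big[\chi(t)-\chi(\beta(r+t))\big]\Psi'(r+t).
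$$

At such $t$, differentiating (1) gives

$$
-\chi'(t)\Psi'(s)\le\theta\chi(t)\Psi''(s)\qquad\text{whenever }s-t\in I.
$$

By (7), this applies to all $s$ between $z(t)$ and $r+t$. Integrate it over that interval, and use

$$
\chi(t)\Psi'(z(t))=\omega(z(t)),\qquad\chi(t)\Psi'(r+t)=\omega(r+t)+e(t).
$$

If $\beta(r+t)>t$, then $r+t>z(t)$ and $e(t)\ge0$, and we obtain

$$
-\Lambda'(t)\le\theta\big[\omega(r+t)-\omega(z(t))\big]-(1-\theta)e(t)\le\theta\big[\omega(r+t)-\omega(z(t))\big].\tag{11}
$$

If $\beta(r+t)<t$, then $r+t<z(t)$ and $e(t)\le0$, and we obtain

$$
\Lambda'(t)\le\theta\big[\omega(z(t))-\omega(r+t)\big]+(1-\theta)e(t)\le\theta\big[\omega(z(t))-\omega(r+t)\big].\tag{12}
$$

If $\beta(r+t)=t$, then $\Lambda(t)=0$. In particular, (10) holds when $\beta(y)=b$.

Suppose that $\beta(y)>b$. Let $t_1\in J$ be the smallest $t\ge b$ for which $\beta(r+t)=t$ or $t\ge b_+$. In both cases $\Lambda(t_1)=0$, because $\chi$ is constant on $[b_+,\infty)$. On $(b,t_1)$ we have $\beta(r+t)>t$. By (11) and Tonelli's theorem,

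$$
K(y,b)=\Lambda(b)\le\theta\int\operatorname{Leb}\{t\in(b,t_1)\mid z(t)<s<r+t\}\,d\omega(s).
$$

Every $t$ in the last set satisfies $\max\{b,s-r\}<t\le\beta(s)$. Its measure is therefore at most

$$
\big(\min\{\beta(s)-b,\ \beta(s)-b+y-s\}\big)_+\le\ell(b-\beta(s),y-s),
$$

which proves (10) in this case.

Suppose that $\beta(y)<b$. Let $t_1\in J$ be the largest $t\le b$ for which $\beta(r+t)=t$ or $t\le b_-$. Again $\Lambda(t_1)=0$, and (12) gives

$$
K(y,b)\le\theta\int\operatorname{Leb}\{t\in(t_1,b)\mid r+t<s<z(t)\}\,d\omega(s).
$$

Now each $t$ in the set satisfies $\beta(s)\le t<\min\{b,s-r\}$. Its measure is at most

$$
\big(\min\{b-\beta(s),\ b-\beta(s)-(y-s)\}\big)_+\le\ell(b-\beta(s),y-s).
$$

This completes the proof of (10).

**Step 4: Conclusion.** Apply (9) to each $F^k$ and average. By (7), (10) and (8),

$$
\sum_k\alpha_kV(F^k)-V(F^*)+\Delta\le\theta\Delta.
$$

Next apply the inequality in (9) to $\bar F=\tau F^*+(1-\tau)\sum_k\alpha_kF^k$. Since $\Delta\ge0$ and $\tau\ge\theta$,

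$$
V(\bar F)\ge V(F^*)-(1-\tau)\Delta\ge V(F^*)-(1-\theta)\Delta\ge\sum_k\alpha_kV(F^k).\qquad∎
$$

### 4.3 Convexity of $\operatorname{cl}\mathcal R$

For a randomized policy $\gamma$, a user $i\le m$ and $\varphi\in\Phi_i$, write $V_i^\varphi(\gamma)=\int_0^1\varphi\,Q_{f_i}$, with the quantile taken under $\gamma$. We first show that a policy can be sorted for all users at once, at no loss.

**Lemma 3 (Simultaneous Sorting).** *For every $\boldsymbol p\in\Pi$ there is a randomized policy $\gamma$ that is $i$-sorted for all $i\le m$, gives $(\boldsymbol h_0,\boldsymbol p)$ the law of $(\boldsymbol H_0,\boldsymbol p(\boldsymbol H))$, and satisfies $V_i^\varphi(\gamma)\ge V_i^\varphi(\boldsymbol p)$ for all $i\le m$ and $\varphi\in\Phi_i$.*

*Proof.* Let $\Gamma$ be the set of randomized policies with the stated law of $(\boldsymbol h_0,\boldsymbol p)$. It is tight and weakly closed, hence weakly compact.

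By Lusin's theorem, $a_i$ agrees with a continuous function of $(\boldsymbol h_0,\boldsymbol p)$ outside a set of arbitrarily small probability, and this probability is the same for all $\gamma\in\Gamma$. So the law of $(a_i,h_i)$ depends weakly continuously on $\gamma\in\Gamma$. Since $0\le f_i\le\psi_i(h_i)$, dominated convergence of quantiles shows that each $V_i^\varphi$ is continuous on $\Gamma$.

The subset $\Gamma'\subseteq\Gamma$ on which all the required inequalities hold is thus compact. It contains the law induced by $\boldsymbol p$. Let $\gamma$ maximize over $\Gamma'$ the continuous functional $\sum_iM_i$, where

$$
M_i(\gamma)=\int a_i\frac{h_i}{1+h_i}\,d\gamma=\mathbb E\Big\{\int_0^1\!\!\int_0^\infty\gamma(a_i>v,\ h_i>x\mid\boldsymbol H_{-i})\,\frac{dx\,dv}{(1+x)^2}\Big\}.
$$

By (4) and Proposition 1 with $A^0=A^1$ and $\tau=1$, we have $\mathsf S_i\gamma\in\Gamma'$. The operator $\mathsf S_i$ leaves $M_j$ unchanged for $j\ne i$. It replaces the joint conditional probability in $M_i$ by its upper bound, the minimum of the two marginal ones. By maximality, these agree almost everywhere. Thus $(\boldsymbol h,a_i)$ has the same law under $\gamma$ and $\mathsf S_i\gamma$, so $\gamma$ is $i$-sorted. ∎

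Let $\gamma^0,\gamma^1$ be obtained from $\boldsymbol p^0,\boldsymbol p^1$ by Lemma 3. Let $a_i^k(\boldsymbol h)$ be the monotone function representing $a_i$ under $\gamma^k$. Define

$$
\gamma=\alpha_0\gamma^0+\alpha_1\gamma^1,\qquad D_i=\{\boldsymbol h\mid a_i^0(\boldsymbol h)\ne a_i^1(\boldsymbol h)\},\qquad\gamma^{[i]}=\mathbb 1_{D_i^c}\gamma+\mathsf S_i(\mathbb 1_{D_i}\gamma).
$$

**Lemma 4 (Sorting is Local).** *The pair $(\boldsymbol h,a_i)$ has the same law under $\gamma^{[i]}$ and under $\mathsf S_i\gamma$.*

*Proof.* Condition on $\boldsymbol h_{-i}$ and regard all sets as subsets of the $h_i$-axis, up to null sets. Fix a rational $v$. The sets $\{a_i^0>v\}$ and $\{a_i^1>v\}$ are upper half-lines. Call the smaller one $L^-$ and the larger one $L^+$, so that $L^+\setminus L^-\subseteq D_i$. Under $\gamma$, the event $\{a_i>v\}$ contains $L^-$ and is contained in $L^+$.

After sorting within $D_i$, the part of this event inside $D_i$ has the form $D_i\cap L$ for an upper half-line $L$. Its mass is unchanged, so it lies between the masses of $D_i\cap L^-$ and $D_i\cap L^+$. We may therefore choose $L^-\subseteq L\subseteq L^+$. Outside $D_i$, the event equals $L^-\setminus D_i=L\setminus D_i$.

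Under $\gamma^{[i]}$, then, $\{a_i>v\}$ is an upper half-line for every rational $v$. So $a_i$ and $h_i$ are conditionally comonotone, as they are under $\mathsf S_i\gamma$. Their conditional marginals under the two measures agree by (4). ∎

For almost every $\boldsymbol h$, each of the vectors $(a_i^0(\boldsymbol h))_i$ and $(a_i^1(\boldsymbol h))_i$ is produced by an action admissible at $\boldsymbol h_0$. Hence (2) gives $\sum_i\theta_i\mathbb 1_{D_i}\le1$ almost everywhere. It follows that

$$
\bar\gamma\triangleq\gamma+\sum_{i\le m}\theta_i(\gamma^{[i]}-\gamma)=\Big(1-\sum_{i\le m}\theta_i\mathbb 1_{D_i}\Big)\gamma+\sum_{i\le m}\theta_i\,\mathsf S_i(\mathbb 1_{D_i}\gamma)
$$

is a nonnegative measure. This is the only use of the budget. By (4), $\bar\gamma$ is a randomized policy with the same law of $(\boldsymbol h_0,\boldsymbol p)$ as $\gamma$.

Fix $i\le m$. By (4), the terms with $j\ne i$ do not affect the law of $(a_i,h_i)$. By Lemma 4, this law is therefore the same under $\bar\gamma$ as under $\theta_i\mathsf S_i\gamma+(1-\theta_i)\gamma$. Apply Proposition 1 with $\tau=\theta_i$, taking $A^k$ and $A^*$ to be $\log a_i$ under $\gamma^k$ and $\mathsf S_i\gamma$. For every $\varphi\in\Phi_i$ we get

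$$
V_i^\varphi(\bar\gamma)+\pi_i(\varphi)\ge\sum_k\alpha_k\big[V_i^\varphi(\gamma^k)+\pi_i(\varphi)\big]\ge\sum_k\alpha_kU_i(\boldsymbol p^k).
$$

For $i>m$, the conditional mean of $f_i$ given $\boldsymbol H_0$ under $\bar\gamma$ is the convex combination of those under $\boldsymbol p^0$ and $\boldsymbol p^1$, and $\rho_i$ is convex. Altogether,

$$
\boldsymbol U(\bar\gamma)\ge\alpha_0\boldsymbol U(\boldsymbol p^0)+\alpha_1\boldsymbol U(\boldsymbol p^1).\tag{13}
$$

**Lemma 5 (Removing Randomization).** *For every randomized policy $\bar\gamma$ there are $\boldsymbol p_n\in\Pi$ with $\boldsymbol U(\boldsymbol p_n)\to\boldsymbol U(\bar\gamma)$.*

*Proof.* Represent $\bar\gamma$ as the law of $(\boldsymbol H,\boldsymbol q(\boldsymbol H,\xi))$, with $\boldsymbol q$ Borel and $\xi$ uniform and independent of $\boldsymbol H$. By Fubini's theorem, $\boldsymbol q(\cdot,\xi)\in\Pi$ for almost every $\xi$.

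Using the conditional distribution function of $H_1$ given $\boldsymbol H_{-1}$, partition $\mathcal H$ into sets $E_1,\dots,E_n$ with $\mathrm P(E_l|\boldsymbol H_0)=1/n$. Draw independent uniform variables $\xi_1,\dots,\xi_n$ and let $\boldsymbol p_n=\boldsymbol q(\cdot,\xi_l)$ on $E_l$. Almost every draw gives a member of $\Pi$.

Let $w(\boldsymbol p,\boldsymbol h)$ be Borel with $|w|\le M$. For fixed $\boldsymbol H_0$, the quantity $\mathbb E\{w(\boldsymbol p_n(\boldsymbol H),\boldsymbol H)|\boldsymbol H_0\}$ is a sum of $n$ independent functions of the $\xi_l$, each bounded by $M/n$. Its mean over the draw is $\mathbb E_{\bar\gamma}\{w|\boldsymbol H_0\}$. Thus

$$
\mathbb E_{\xi}\big\|\mathbb E\{w(\boldsymbol p_n(\boldsymbol H),\boldsymbol H)|\boldsymbol H_0\}-\mathbb E_{\bar\gamma}\{w|\boldsymbol H_0\}\big\|_{\mathcal L_1}\le\min\Big\{\frac M{\sqrt n},\ 2\int|w|\,d\bar\gamma\Big\}.
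$$

The second bound holds for every integrable $w$. By truncation, the left side tends to zero for $w=f_i$, $i>m$.

For $i\le m$, take $w=\mathbb 1\{f_i>x\}$ and integrate over $x\ge0$. By dominated convergence, the expected $\mathcal L_1$ distance between the distribution functions of $f_i$ under $\boldsymbol p_n$ and $\bar\gamma$ tends to zero. This distance equals the $\mathcal L_1$ distance between the quantile functions.

Choose draws along which all $N$ errors tend to zero. The claim follows because the spectra are uniformly bounded and the remaining $\rho_i$ are continuous. ∎

Inequality (13) and Lemma 5 prove (3). Consequently $\operatorname{cl}\mathcal R$ is convex.

### 4.4 Convexity Implies Strong Duality

The last step is the usual separation argument (see, e.g., Chamon et al. [2020]), applied to a closure. Assume Slater's condition, so that $\mathsf P^*>-\infty$. If $\mathsf P^*=\infty$, weak duality finishes the proof. Otherwise, let

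$$
\mathcal C=\big\{(\delta_o,\boldsymbol\delta_g,\boldsymbol\delta_\rho)\ \big|\ g^o(\boldsymbol x)\ge\delta_o,\ \boldsymbol g(\boldsymbol x)\ge\boldsymbol\delta_g,\ \boldsymbol U(\boldsymbol p)-\boldsymbol x\ge\boldsymbol\delta_\rho\text{ for some }(\boldsymbol x,\boldsymbol p)\in\mathcal X\times\Pi\big\}.
$$

By (3) and Assumption 1.1, $\operatorname{cl}\mathcal C$ is convex. The point $(\mathsf P^*,\boldsymbol 0,\boldsymbol 0)$ is not in its interior. If it were, some point of $\mathcal C$ would exceed it in every coordinate, contradicting the definition of $\mathsf P^*$.

Hence there is a nonzero vector $(\lambda_o,\boldsymbol\lambda_g,\boldsymbol\lambda_\rho)$ such that

$$
\lambda_o\delta_o+\langle\boldsymbol\lambda_g,\boldsymbol\delta_g\rangle+\langle\boldsymbol\lambda_\rho,\boldsymbol\delta_\rho\rangle\le\lambda_o\mathsf P^*\quad\text{on }\mathcal C.
$$

This vector is nonnegative because $\mathcal C$ is downward closed. A strictly feasible pair rules out $\lambda_o=0$. With $\boldsymbol\lambda^*=(\boldsymbol\lambda_g,\boldsymbol\lambda_\rho)/\lambda_o$ we get $\mathsf D(\boldsymbol\lambda^*)\le\mathsf P^*$, and Theorem 1 follows. ∎

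## 5 Proofs of Theorems 2 and 3

In the counterexamples below, $\boldsymbol H_0$ is constant and $\rho_i=\mathbb E$ for $i>m$.

*Proof of Theorem 2.* Put $\Theta=\sum_i\theta_i$. Let $\sigma_i=1$ on the chosen subset of users and $\sigma_i=-1$ elsewhere. The actions are $p\in\{0,1\}$, and we take

$$
a_i=\tfrac12+\sigma_i(p-\tfrac12),\qquad\psi_i(x)=x,\qquad f_{m+1}=p,\qquad f_{m+2}=1-p.
$$

For $\eta>0$, let $\boldsymbol X$ be centered Gaussian with inverse covariance $(\boldsymbol\sigma\boldsymbol\sigma^\top+\eta\boldsymbol I)/(1+\eta)$. Each coordinate has conditional variance one given the others. The variance of $\langle\boldsymbol\sigma,\boldsymbol X\rangle$ is

$$
\nu^2=\frac{(1+\eta)m}{m+\eta}\le1+\eta.
$$

For $\varepsilon>0$, set $H_i=e^{\varepsilon X_i}$, and let $G_i$ be the centered normal law with variance $\varepsilon^2$. Assumption 2.1 then holds.

Let $\zeta(u)$ be the maximum of $-M$ and the standard normal $u$-quantile, where $M>0$, and let $\bar\zeta=\int_0^1\zeta$. Give user $i$ the single spectrum

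$$
\varphi_i=\frac{e^{-\varepsilon\theta_i\zeta}}{\int_0^1e^{-\varepsilon\theta_i\zeta}},
$$

with no penalty. Since $\varphi_i(G_i(b))$ is proportional to $\exp(-\theta_i\max\{b,-\varepsilon M\})$, condition (1) holds with index $\theta_i$.

As $M\to\infty$, the number $\kappa=\int_{1/2}^1(\zeta-\bar\zeta)$ tends to $1/\sqrt{2\pi}$. Since $\Theta>1$, we can fix $\eta$ and $M$ so that

$$
\nu/\sqrt{2\pi}<\Theta\kappa.\tag{14}
$$

Now let $\varepsilon\to0$. We have $\varphi_i=1-\varepsilon\theta_i(\zeta-\bar\zeta)+O(\varepsilon^2)$ in $\mathcal L_2$. For every policy,

$$
\|Q_{a_iH_i}-Q_{a_i}\|_{\mathcal L_2}\le\|H_i-1\|_{\mathcal L_2}=O(\varepsilon).
$$

Write $U_i=\mathbb E\{a_iH_i\}+\int_0^1(\varphi_i-1)Q_{a_iH_i}$ and $q_i=\mathbb E\{a_i\}$. Then, uniformly over policies,

$$
U_i=q_i+\varepsilon\,\mathbb E\{a_iX_i\}-\varepsilon\theta_i\int_{1-q_i}^1(\zeta-\bar\zeta)+O(\varepsilon^2).\tag{15}
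$$

Let $\boldsymbol z$ be the midpoint of the performance vectors of the two constant policies. For those policies the two middle terms of (15) vanish. Hence $\sum_{i\le m}z_i=m/2+O(\varepsilon^2)$ and $z_{m+1}=z_{m+2}=1/2$.

If $\boldsymbol z\in\operatorname{cl}\mathcal R$, there is a sequence of policies with $\mathbb E\{p\}\to1/2$ and $\liminf\sum_{i\le m}U_i\ge\sum_{i\le m}z_i$. However,

$$
\sum_i\mathbb E\{a_iX_i\}=\mathbb E\{p\,\langle\boldsymbol\sigma,\boldsymbol X\rangle\}\le\nu/\sqrt{2\pi}.
$$

So along this sequence (15) gives

$$
\limsup\sum_{i\le m}U_i\le\frac m2-\varepsilon\Big(\Theta\kappa-\frac{\nu}{\sqrt{2\pi}}\Big)+O(\varepsilon^2).
$$

By (14), this is a contradiction for small $\varepsilon$. Thus $\operatorname{cl}\mathcal R$ is not convex, and Lemma 1 supplies the instance.

If $\Theta>\sqrt m$, take $\boldsymbol X$ standard Gaussian instead. Then $\nu=\sqrt m$, inequality (14) holds for large $M$, and the rest is unchanged. ∎

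*Proof of Theorem 3.* Let $G$ be the law of $\log H_1$. Since $\Psi'(y)=e^y$, statement 2 is exactly condition (1) with $\theta_1=1$. So it implies statement 1, by Theorem 1.

Conversely, take $N=2$, $p\in\{0,1\}$, $a_1=p$ and $f_2=-p$. If $\mathbb E\{p\}=q$, then $\mathrm P(pH_1>x)\le\min\{q,\mathrm P(H_1>x)\}$ for $x\ge0$. Equality holds for the policy that transmits on the best fraction $q$ of the gains. The largest value of $U_1$ at this $q$ is therefore

$$
v(q)=\int_{1-q}^1\varphi(u)Q_{H_1}(u)\,du.
$$

The function $v$ is continuous and nondecreasing, so

$$
\mathcal R=\{\boldsymbol x\mid x_2\le0,\ x_1\le v(\min\{-x_2,1\})\}
$$

is closed. Under statement 1, Lemma 1 shows that $\mathcal R$ is convex. Then $v$ is concave, so $\varphi Q_{H_1}$ agrees almost everywhere with a nondecreasing function. Since $Q_{H_1}$ is positive and continuous, the nonincreasing function $\varphi$ cannot jump. Hence $\varphi Q_{H_1}$ is continuous, and it is nondecreasing everywhere. ∎

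**Remark 1.** In the last instance, the set $\boldsymbol U(\Pi)$ is compact. Indeed, at fixed $q$, the smallest and largest values of $U_1$ come from transmitting on the worst and on the best fraction $q$ of the gains. Both are continuous in $q$, and sliding a quantile window of length $q$ produces every value in between. With CVaR at any level below one, the instance given by Lemma 1 thus satisfies all hypotheses of Theorem 1 of Kalogerias [2022], including its closedness condition, and has a positive gap.
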